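# Additive level sets and the limits of feature screening via quantile correlation

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G20, 62H20, 68Q32

*Keywords:* Quantile correlation; Ultrahigh-dimensionality; Sure screening; Dependent predictors; Statistical queries

## Abstract

Marginal screening can miss active predictors when the predictors are dependent. We ask for which models this can be repaired at a cost linear in the dimension $p$. The answer turns on one condition: every level set of every conditional quantile function is cut out by a sum of univariate functions, which may change with the level.

For coordinatewise monotone models satisfying this condition, an iterated quantile correlation procedure has the sure screening property without marginal signal, smoothness or moment assumptions. We require only that the conditional density of each active predictor given the others, relative to its marginal law, be bounded above and below. When $\log p\asymp n^\xi$ with $0<\xi<1$, the sparsity and the inverse conditional signal may be small powers of $n$, and the running time is $p^{1+o(1)}$.

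Conversely, let a binary response have a continuous, coordinatewise strictly monotone regression function that violates the condition. Then, under some designs of the same kind, every statistical query procedure with fixed tolerance needs order $p^2$ queries. For each fixed binary model with categorical predictors, the same dichotomy holds without monotonicity or design assumptions.

## 1. Introduction

When predictors far outnumber observations, searching over subsets is infeasible, and even examining all pairs may be too costly. Fan and Lv [4] therefore proposed sure independence screening, which examines each predictor once. Ma and Zhang [17] made it less dependent on a model by averaging the squared quantile correlation of Li et al. [14] over quantile levels. Their procedure, QC-SIS, aims at all predictors on which the conditional distribution of the response depends. However, dependence among predictors can cancel the marginal signal of an active one.

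Earlier work treats this difficulty in three ways. (i) *Assuming a signal.* Marginal methods [3,7,15,23] assume that every active predictor has a marginal effect. The forward method of Azadkia and Chatterjee [1] assumes that any insufficient set can be improved by a single predictor. (ii) *Assuming a linear model.* Wang [21] and Ma et al. [16] adjust for other predictors in linear mean and quantile regression. (iii) *Assuming a regular link or a special design.* Kalai [11,12] learns generalized additive models and functions with halfspace level sets, and Kakade et al. [10] learn monotone single-index models. These algorithms run in polynomial time under general designs, but need Lipschitz conditions and norm or variation bounds. Wang et al. [22] allow non-Lipschitz monotone links under Gaussian designs. Joshi et al. [9] characterize the query complexity of finding the active set when the predictors are independent.

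In this paper, we ask which models admit screening in linear time however the predictors are dependent. We identify a condition on the level sets of the conditional quantiles and prove the following.

- **Sufficiency.** The condition suffices for monotone models under an overlap assumption on the design, with sample size polynomial in the sparsity and logarithmic in $p$. It also suffices for non-monotone models with regular components under overlap, and for categorical predictors under any design.
- **Necessity.** For binary responses and statistical query procedures, the condition is necessary in two classes: continuous strictly monotone models, and categorical models.

The closest work is [11,12]. Correcting residuals on the level sets of a current fit is an idea from those papers and from multicalibration [8]. The duality between additive sets and marginal distributions goes back to Chow [2], Scott [19] and Fishburn et al. [6]. Our query bound follows the method of [5]. Two steps are new, to our knowledge. One is a polynomial error bound that requires no margin and no bound on the additive components. The other turns any violation of additivity into a design with overlap that hides all active predictors.

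Section 2 gives the procedure and the theorems, Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Method

### 2.1. Some preliminaries

Let $Y$ be real and $X=(X_1,\dots,X_p)^\top$. Suppose that
$$P(Y>y\mid X=x)=u_y(x_{\mathcal A})$$
for an unknown set $\mathcal A$ of size $s$ and unknown functions $u_y$ on $\mathbb R^s$. An open box may replace $\mathbb R^s$, by a monotone change of variables. For categorical predictors, only the values of $u_y$ on the grid of categories matter.

Write $Q_\tau$ for the lower $\tau$th quantile. QC-SIS is built on the quantile covariance
$$\mathrm{qcov}_\tau(Y,X_k)=\mathrm{cov}\{I(Y>Q_\tau(Y)),X_k\}.$$
This vanishes for all $\tau$ whenever $E(X_k\mid Y)$ is constant, which can happen for an active predictor. We measure importance instead by
$$\omega_k=\sup_y E\,\mathrm{var}\{u_y(X_{\mathcal A})\mid X_{-k}\},$$
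where $X_{-k}$ omits $X_k$. Thus $\omega_k=0$ exactly when $Y$ and $X_k$ are independent given $X_{-k}$.

A *grid* is a product of finite subsets of $\mathbb R$. Call $U\subset\mathbb R^s$ *additive* if, for every grid $G$, there are real functions $g_k$ such that
$$U\cap G=\Big\{x\in G:\sum_k g_k(x_k)>0\Big\}.$$
Our main condition is the following.

**(C1)** For all $y$ and $c\in(0,1)$, the set $\{u_y>c\}=\{x:Q_{1-c}(Y\mid x)>y\}$ is additive.

Let $X^{(k)}$ be $X$ with its $k$th coordinate replaced by an independent copy. The design has *$(L,\alpha)$-overlap*, where $L\ge1$ and $0<\alpha\le1$, if for all $k\in\mathcal A$ and Borel sets $B$,
$$P(X\in B)\le L\,P(X^{(k)}\in B)^\alpha,\qquad P(X^{(k)}\in B)\le L\,P(X\in B)^\alpha. \tag{1}$$
For $\alpha=1$, this says that the law of $X_k$ given $X_{-k}$ has a density between $1/L$ and $L$ relative to the marginal law. By integration over level sets and Jensen's inequality, (1) extends to expectations of $[0,1]$-valued functions.

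### 2.2. An iterated screening procedure

The procedure, IQC-SIS, has one tuning parameter, an integer $q\ge2$. For $l=1,\dots,q-1$, let $y_l$ be the sample $l/q$ quantile of $Y$. Call the corresponding sample quantiles of $X_k$ its *cut points*, and let $R_k$ count those not exceeding $X_k$.

For each $l$, start from $S=\emptyset$ and the constant function $f=1-l/q$. Consider all functions
$$h=I(f\ge t)\;I\Big\{g_0+\sum_{j\in S}g_j(R_j)>0\Big\}\;I(R_k\ge r), \tag{2}$$
where $k\le p$, the numbers $t,r,g_0$ and the functions $g_j$ are arbitrary. There are finitely many such $h$. Compute
$$\widehat{\mathrm{qcov}}(h)=\frac1n\sum_{i=1}^n\{I(Y_i>y_l)-f(X_i)\}h(X_i). \tag{3}$$
If some $h$ has $|\widehat{\mathrm{qcov}}(h)|>1/q$, add its index $k$ to $S$ and replace $f$ by
$$f+\mathrm{sign}\{\widehat{\mathrm{qcov}}(h)\}\,h/q,$$
truncated to $[0,1]$. Repeat until no such $h$ remains.

The retained set $\widehat{\mathcal A}$ is the union of the final sets $S$. The estimate $\hat u_y$ is the final $f$ for the largest $l$ with $y_l\le y$, and equals $1$ if there is no such $l$.

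The first pass is marginal quantile covariance screening. Later passes repeat it with residuals, within subpopulations defined by the retained predictors. Each statistic involves at most one predictor outside $S$.

### 2.3. Theoretical properties

Besides (C1), we assume any **one** of the following.

**(C2)** *Monotone models.* Each $u_y$ is monotone in each coordinate, in unknown directions. The design has $(L,1)$-overlap.

**(C3)** *Regular components.* The design has $(L,\alpha)$-overlap. Each set in (C1) equals $\{\sum_kg_k(x_k)>0\}$ on all of $\mathbb R^s$. For each nonconstant $g_k$, the sets $\{g_k>z\}$ are unions of at most $K$ intervals, and $g_k(X_k)$ has finite positive variance. Its standardized version $Z$ satisfies, for all $z$ and all $b,w>0$,
$$P(|Z|>b)\le Kb^{-2/\alpha},\qquad P(|Z-z|\le w)\le Kw^\alpha .$$

**(C4)** *Categorical predictors.* Each active predictor takes at most $K$ values. The design is otherwise arbitrary.

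Throughout, $K\ge1$, and $C$ denotes absolute constants.

**Theorem 1.** *Assume (C1) and one of (C2)–(C4). Draw $n\ge Cq^{11}\log(np)$ independent observations, and let an adversary replace at most $n/(4q)$ of them arbitrarily. Put*
$$\varepsilon=\begin{cases}Cs^4L^2q^{-1/4}&\text{under (C2)},\\ Cs^3KLq^{-\alpha^3/8}&\text{under (C3)},\\ (2sK)^{CsK}q^{-1/2}&\text{under (C4)}.\end{cases}$$
*IQC-SIS uses at most $np\,e^{Cq^7}$ operations and retains at most $q^3$ predictors. With probability at least $1-e^{-n/(32q^2)}$,*
$$\sup_yE|\hat u_y(X)-u_y(X_{\mathcal A})|\le\varepsilon\qquad\text{and}\qquad\{k:\omega_k>\varepsilon\}\subset\widehat{\mathcal A},$$
*where the expectation is over a new, uncontaminated $X$.*

In the usual ultrahigh-dimensional regime, this gives the sure screening property.

**Corollary 1.** *Let $\log p\asymp n^\xi$ with $0<\xi<1$. Assume (C1) and either (C2), with $\alpha=K=1$, or (C3) with fixed $\alpha$. Put $\beta=\min(\xi,1-\xi)/12$, $\kappa=\beta\alpha^3/64$ and $q=\lfloor n^\beta\rfloor$. If $s,K,L\le n^\kappa$ and $\min_{k\in\mathcal A}\omega_k\ge n^{-\kappa}$, then*
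$$P(\mathcal A\subset\widehat{\mathcal A})\to1,\qquad|\widehat{\mathcal A}|\le n^{1/8},$$
*and the running time is $p^{1+o(1)}$.*

For the converse we use statistical queries [13]. A procedure of *tolerance* $\theta$ adaptively chooses functions $\phi(X,Y)\in[-1,1]$, each of which may involve all predictors. For each, it receives a number within $\theta$ of $E\phi$.

**Theorem 2.** *Let $Y\in\{0,1\}$ and $P(Y=1\mid X)=u(X_{\mathcal A})$. Suppose that some set $\{u>c\}$ is not additive, and that either*

*(i) $u$ is continuous on $\mathbb R^s$ and strictly monotone in each coordinate, or*

*(ii) $u$ is any function on a grid.*

*Then there is a constant $C_u$ and, for each $p\ge s$, a family of designs and positions of $\mathcal A$ with the following properties.*

*(a) Every predictor is independent of $Y$, and every function of the inactive predictors is at $L_1$ distance at least $1/C_u$ from $u(X_{\mathcal A})$.*

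*(b) In case (i), the designs have $(C_u,1)$-overlap, and $\omega_k\ge1/C_u$ for all $k\in\mathcal A$.*

*(c) Let a possibly randomized procedure know $u$ and all marginal laws, make at most $N$ queries of tolerance $\theta$, and retain at most $d$ predictors. For some member of the family and some valid answers,*
$$P(\text{at least one active predictor is retained})\le C_u\Big(\frac dp+\frac{N}{\theta^2p^2}\Big).$$

Given the marginal quantiles, IQC-SIS is itself a statistical query procedure of tolerance $1/(4q)$; see the proof of Theorem 1. The two theorems therefore give an exact dichotomy. Fix $u$ as in (i) and consider designs with $(L,1)$-overlap for a fixed, sufficiently large $L$. Alternatively, fix $u$ as in (ii) and consider all designs.

- If all level sets are additive, then $O(p)$ queries of fixed tolerance find $O(1)$ predictors that determine $u$ to any fixed accuracy.
- If one level set is not additive, then no procedure with $o(p^2)$ such queries and $o(p)$ retained predictors reliably finds even one active predictor.

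## 3. Examples

**Example 1 (heterogeneous quantile models).** Condition (C1) holds if
$$Q_\tau(Y\mid x)=\Psi_\tau\Big\{\sum_{k\in\mathcal A}g_{k,\tau}(x_k)\Big\},\qquad0<\tau<1,$$
with $\Psi_\tau$ nondecreasing. This includes linear and additive quantile regression, additive location-scale models and transformation models. Under (C2), the components may have jumps, flat parts and arbitrarily heavy tails.

Condition (C3) covers correlated Gaussian designs. Suppose each active predictor has multiple correlation at most $\rho<1$ with the others. The likelihood ratio between $X$ and $X^{(k)}$ is then that of a bivariate normal pair. Hölder's inequality gives (1) with $\alpha=(1-\rho)/2$ and $L=L(\rho)$. Continuous $\Psi_\tau$ and polynomial components of degree at most $D$ then satisfy (C3) with $\alpha=\min\{(1-\rho)/2,1/D\}$, whatever their coefficients.

**Example 2 (interactions on both sides of the boundary).** Let the predictors be positive and consider logistic models with log odds
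$$m_1(x)=x_1x_2+x_2x_3+x_3x_1,\qquad m_2(x)=x_1x_2+x_3x_4.$$
For $z>0$, we have $m_1>z$ exactly when $\sum_k\arctan(x_k/\sqrt z)>\pi/2$. Thus the first model satisfies (C1).

The second does not. Indeed, $m_2=5$ at $(2,2,1,1)$ and $(1,1,2,2)$, while $m_2=4$ at $(2,1,2,1)$ and $(1,2,1,2)$. Every additive function has the same total on these two pairs, so Theorem 2 applies.

**Example 3 (overlap cannot be dropped from (C2)).** Draw $\eta_1,\dots,\eta_M$ independently, equal to $0,1,-1$ with probabilities $1/2,1/4,1/4$. Draw $J$ uniformly from $\{3,\dots,p\}$. Let $X_1$ be uniform on $\{1,\dots,M\}$ and $X_2=-X_1$. Let $X_J=-\eta_{X_1}$ when this is nonzero, and a fair sign otherwise. The other predictors are independent fair signs. Put
$$Y=I\{(10X_1+3\eta_{X_1})+10X_2+X_J>0\}.$$
This model is monotone and additive, and $\omega_J\to1/8$ as $M\to\infty$. Unless a value of $X_1$ repeats, the sample is independent of $J$ after averaging over $\eta$. Any procedure retaining $d$ predictors therefore finds $J$ with probability at most $d/(p-2)+n^2/M$.

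## 4. Discussion

For the two classes of binary models in Theorem 2, additivity of level sets marks exactly where screening with linearly many queries is possible. Within those classes, no other statistical query procedure enlarges the set of models that iterated quantile covariances can handle at that cost.

The results have limits. The exponents in Theorem 1 are large and the search in (2) is exponential in a power of $q$, so IQC-SIS establishes feasibility and is not a practical recommendation. We do not claim that (C1) is necessary for nonbinary responses. Finally, Theorem 2 concerns statistical queries. Outside that model, fast matrix multiplication finds correlated pairs in subquadratic time [20].

## Appendix

We use the following fact from [18]. A linear threshold function of $d$ binary variables has a representation with integer coefficients of size at most $(2d)^{Cd}$. After doubling and shifting, the linear form has absolute value at least one everywhere.

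A *gap* is one of the open intervals into which the cut points of a predictor, or the points $y_l$, divide the line.

**Lemma 1.** *The bounds on cost and size in Theorem 1 hold. With probability at least $1-e^{-n/(32q^2)}$, every gap has probability at most $2/q$, and at the end of each run*
$$|E(u_{y_l}-f)h|\le2/q\quad\text{for all $h$ in (2)}. \tag{A.1}$$

**Proof.** An update lowers the sample mean of $\{I(Y>y_l)-f\}^2$ by more than $2/q^2-1/q^2$. Each run therefore has fewer than $q^2$ updates. The middle factor of (2) is a threshold function of at most $q^3$ indicators. Its possible forms can be listed in $e^{Cq^7}$ operations, which gives the cost and size bounds.

Let $\mathcal H$ contain all functions $\{I(Y>y)-f\}h$ obtainable within $q^2$ updates, with arbitrary $y$, cut points, tests and signs. Include also the indicators of intervals of $Y$ or of one predictor. On $n$ fixed points, $\mathcal H$ has at most
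$$p^{q^2+1}(n+1)^{Cq^3}e^{Cq^9}$$
distinct restrictions. The three factors count the predictors, the thresholds and the remaining choices.

By symmetrization, the expected supremum over $\mathcal H$ of the sampling error in the clean sample is at most $C\{q^9\log(np)/n\}^{1/2}\le1/(4q)$. By the bounded differences inequality, this supremum is at most $1/(2q)$ with the stated probability. Contamination changes each average by at most $1/(2q)$. Since every gap has observed frequency at most $1/q$, and (3) is at most $1/q$ in absolute value at termination, both claims follow. ∎

**Lemma 2.** *On the event of Lemma 1, the final $f$ of run $l$ satisfies $E|u_{y_l}-f|\le\varepsilon/2$.*

**Proof.** Write $u=u_{y_l}$ and $\mathcal T=\mathcal A\setminus S$. Under (C2), put $K=\alpha=1$.

*Step 1: rounding.* Let $\pi_k(z)$ be the largest cut point not exceeding $z$, or the smallest cut point if there is none. Obtain $\tilde u$ from $u$ by replacing $x_k$ with $\pi_k(x_k)$. Do this for all $k\in\mathcal A$ under (C2), for $k\in\mathcal A\cap S$ under (C3), and for no $k$ under (C4).

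Under (C2) or (C3), an axis-parallel line meets $\{u>c\}$ in at most $K$ intervals. Rounding $x_k$ thus changes membership only within at most $4K$ gaps. Integrating over $c$, the mean absolute change in $u$ is at most $8K/q$ when the $k$th coordinate is drawn independently of the others. Rounding one coordinate at a time and using (1) gives
$$E|u-\tilde u|\le8sKLq^{-\alpha}. \tag{A.2}$$

*Step 2: functions nearly orthogonal to the residual.* Split $[0,1]$ into $m=\lceil\sqrt q\rceil$ equal intervals. Their preimages under $f$ are called *cells*; they depend only on $X_S$. On each cell, let $c$ be the midpoint of its interval and put $\nu=\tilde u-c$.

Call $\phi$ *simple* if on each cell it has the form $\pm I(H\in J)\psi$, where:

- $H$ is a constant plus a sum of univariate functions of the $R_j$, $j\in S$;
- $J$ is an interval;
- $\psi$ is a $[-1,1]$-valued function of $H$ or of one predictor, whose upper level sets are unions of at most $K$ intervals.

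All these choices may vary with the cell.

An upper half-line of $X_k$ differs from some set $\{R_k\ge r\}$ only within one gap. Taking differences in (A.1), we get
$$|E(u-f)I_B\,I(H\in J)\,I(X_k\in J')|\le20/q$$
for every cell $B$ and all intervals $J,J'$. Write $\psi=-1+\int_{-1}^1I(\psi>z)\,dz$, sum over cells, and use (A.2) and $|f-c|\le1/m$. For every simple $\phi$ this gives
$$|E\nu\phi|\le\Lambda,\qquad E|u-f|\le E|\nu|+\Lambda. \tag{A.3}$$
Here $\Lambda=CsKLq^{-\alpha/2}$ under (C2) or (C3), and $\Lambda=CKq^{-1/2}$ under (C4).

Under (C4), choose on each cell an additive function $\ell$ with $\nu\ell\ge|\nu|$ and components bounded by $(2sK)^{CsK}$. Applying (A.3) to each component proves the lemma in that case.

*Step 3: normalization.* Under (C2) or (C3), each cell has a function
$$\ell=H+\sum_{k\in\mathcal T}g_k(X_k),\qquad \ell>0\iff\nu>0,$$
with $H$ as in Step 2. Constants may be moved into $H$.

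Under (C3), center each $g_k$ at its mean. Let the *scale* of the cell be the largest of their standard deviations.

Under (C2), reverse axes so that $\tilde u$ is nondecreasing. Represent $\{u>c\}$ on the grid of cut points, and replace each component by its running maximum. The represented set does not change: a point with positive new sum lies above a point with positive old sum, and the new sum is never smaller than the old. After composition with the rounding maps, each $g_k$ is thus nondecreasing. Center it to vanish at $Q_{1/2}(X_k)$. Put $a=q^{-1/4}/2$, and let the scale be
$$\max_{k\in\mathcal T}\max\{g_k(Q_{1-a}(X_k)),\,-g_k(Q_a(X_k))\}.$$

In either case, call the cell *flat* if its scale is zero or $\mathcal T$ is empty. On other cells, divide $\ell$ by the scale and designate an index $k^*$ attaining it.

*Step 4: truncation.* Fix $b\ge1$. Let $V$ count the $k\in\mathcal T$ with $|g_k(X_k)|>b$; on flat cells, let it count those with $g_k(X_k)\ne0$. Let $\mathcal N$ be the event that the cell is not flat and $|H|\le sb$.

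Outside $\mathcal N$, if $V=0$ then $\nu>0$ exactly when $H>0$. Two applications of (A.3) give
$$E|\nu|I_{\mathcal N^c}\le2\Lambda+2P(V\ge1). \tag{A.4}$$

On $\mathcal N$, truncate each $g_k$ at $\pm(2sb+1)$, and let $\tilde\ell$ be the resulting version of $\ell$. Then $|\tilde\ell|\le4s^2b$. Applying (A.3) to each term gives $|E\nu\tilde\ell I_{\mathcal N}|\le4s^2b\Lambda$.

If $V\le1$, then either $\tilde\ell=\ell$, or both have the sign of the single truncated term and absolute value at least one. In both cases $\nu\tilde\ell\ge|\nu|\min(1,|\ell|)$. Therefore
$$W:=E\{|\nu|\min(1,|\ell|)I_{\mathcal N}\}\le Cs^2b\{\Lambda+P(V\ge2)\}. \tag{A.5}$$

For $k\in\mathcal T$, resampling $X_k$ changes neither the cell, nor $H$, nor $\mathcal N$. We use this in both remaining steps.

*Step 5: conclusion under (C3).* Apply (1) for each $k\in\mathcal T$. For the second bound below, apply it on the cells with $k^*=k$. We obtain
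$$P(V\ge1)\le sKLb^{-2},\qquad P(\mathcal N,\,|\ell|\le w)\le sKLw^{\alpha^2}.$$
For $w\le1$ it follows that $E|\nu|I_{\mathcal N}\le W/w+sKLw^{\alpha^2}$. Take $b=q^{\alpha/4}$ and $w=q^{-\alpha/8}$. Then (A.3)–(A.5) give $E|u-f|\le Cs^3KLq^{-\alpha^3/8}$.

*Step 6: conclusion under (C2).* Take $b=1$. An index $k$ contributes to $V$ only if $X_k\notin[Q_a(X_k),Q_{1-a}(X_k)]$. This event does not depend on the cell and has probability at most $2a$. By a union bound and (1),
$$P(V\ge1)\le2sa,\qquad P(V\ge2)\le2s^2La^2. \tag{A.6}$$

On a cell that is not flat, write $g=g_{k^*}(X_{k^*})$. By the normalization, there is $z\in\{-1/2,1/2\}$ such that each of $\{g\ge z+1/2\}$ and $\{g\le z-1/2\}$ has marginal probability at least $a$. With $\nu_\pm=\max(\pm\nu,0)$, define
$$\chi=\nu_+I(g\le z)+\nu_-I(g>z).$$
Since $|\nu|=\nu\{2I(g>z)-1\}+2\chi$, (A.3) gives
$$E|\nu|I_{\mathcal N}\le\Lambda+2E\chi I_{\mathcal N}. \tag{A.7}$$

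Now resample $X_{k^*}$. Suppose that originally $\nu>0$ and $g\le z$. With probability at least $a$, the new value has $g\ge z+1/2$. The coordinate has then increased, so $\nu$ has not decreased, and the new $\ell$ exceeds $1/2$. If originally $\nu<0$ and $g>z$, the same argument applies downwards.

In both cases, the new value of $|\nu|\min(1,|\ell|)$ is at least half the old value of $\chi$, with conditional probability at least $a$. Apply the second inequality of (1) on the cells with $k^*=k$, and sum over $k$. This yields
$$aE\chi I_{\mathcal N}\le2LW.$$
Together with (A.3)–(A.7), we obtain
$$E|u-f|\le C\big(s^2L\Lambda/a+s^4L^2a\big)\le Cs^4L^2q^{-1/4}.\qquad∎$$

**Proof of Theorem 1.** If $y_l$ is the largest of the response quantiles not exceeding $y$, then
$$E|u_y-u_{y_l}|=P(y_l<Y\le y)\le2/q.$$
If there is none, then $E|u_y-1|\le2/q$. Lemmas 1 and 2 give the estimation bound.

If $k\notin\widehat{\mathcal A}$, then $\hat u_y$ is a function of $X_{-k}$. Hence
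$$E\,\mathrm{var}(u_y\mid X_{-k})\le E(u_y-\hat u_y)^2\le\varepsilon$$
for all $y$, which proves the screening claim.

For the statistical query version, use population quantiles and replace (3) by an answer of tolerance $1/(4q)$. Each update lowers the population squared error by at least $1/(2q^2)$, so a run has at most $2q^2$ updates. At termination (A.1) holds, and Lemma 2 applies unchanged. ∎

**Proof of Corollary 1.** We have $q^{11}\log(np)=o(n)$, $q^7=o(\log p)$, $q^3\le n^{1/8}$ and $\varepsilon=o(n^{-\kappa})$. Apply Theorem 1. ∎

**Lemma 3.** *Under the assumptions of Theorem 2, there are $c\in(0,1)$ and a finitely supported law $\mu$ of $X_{\mathcal A}$ under which $u$ is not constant and $E(u\mid X_k)=c$ for every $k$. In case (i), the support of $\mu$ is an entire grid with at least two values in each coordinate.*

**Proof.** Introduce linearly independent symbols $e_{k,z}$, for $k\le s$ and $z\in\mathbb R$, and put $e(x)=\sum_ke_{k,x_k}$. Take a grid on which $\{u>c\}$ has no additive representation. Increase $c$ slightly, so that this set is unchanged on the grid and $u\ne c$ there. Put $\sigma=\mathrm{sign}(u-c)$.

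No linear functional is positive on all the vectors $\sigma(x)e(x)$ of this grid. Their convex hull therefore contains zero, so for some nonempty finite $T$,
$$\sum_{x\in T}\lambda(x)\sigma(x)e(x)=0,\qquad\lambda(x)>0. \tag{A.8}$$
Given any such relation, take $\mu(x)$ proportional to $\lambda(x)/|u(x)-c|$, giving any points of $T$ with $u=c$ arbitrary positive mass. The coefficient of $e_{k,z}$ shows that $E\{(u-c)I(X_k=z)\}=0$. This settles case (ii).

In case (i), we must find a relation (A.8) whose support is an entire grid. Assume that $u$ is increasing. Increasing sets in one or two dimensions are additive: on a planar grid they have the form $\{x_2>g(x_1)\}$. Hence $s\ge3$.

Let $\underline x$ and $\overline x$ be the coordinatewise minimum and maximum of $T$. By (A.8), each coordinate value occurring in $T$ occurs at points of both signs. By monotonicity and continuity, there are bounded open intervals $D_k\supset[\underline x_k,\overline x_k]$ with
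$$u(z,\underline x_{-k})<c<u(z,\overline x_{-k})\qquad\text{for all }z\in D_k. \tag{A.9}$$
Here $z$ occupies position $k$.

Let $\mathcal C$ consist of the finite nonnegative combinations of $\sigma(x)e(x)$ with $x\in D=\prod_kD_k$. Let $\mathcal L=\mathcal C\cap(-\mathcal C)$, a linear space. If a sum of elements of $\mathcal C$ lies in $\mathcal L$, then so does each summand.

*Step 1: increments lie in $\mathcal C$.* Let $z<z'$ in $D_k$. By (A.9) and continuity, some $x_{-k}$ between $\underline x_{-k}$ and $\overline x_{-k}$ satisfies $u((z+z')/2,x_{-k})=c$. Strict monotonicity gives $\sigma(z',x_{-k})=1$ and $\sigma(z,x_{-k})=-1$. Thus
$$e_{k,z'}-e_{k,z}\in\mathcal C. \tag{A.10}$$

*Step 2: a box on which $e(x)\in\mathcal L$.* Fix $x^0\in T$, so that $e(x^0)\in\mathcal L$, and define
$$J_k=\{z\in D_k:e_{k,z}-e_{k,x_k^0}\in\mathcal L\}.$$
By (A.10), $J_k$ is an interval. Replace the value $x_k^0$ by a nearby $z$ wherever it is the $k$th coordinate of a point of $T$. No sign changes, and (A.8) persists. Hence $J_k$ contains a neighborhood of $x_k^0$. Moreover, $e(x)\in\mathcal L$ for all $x\in\prod_kJ_k$.

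*Step 3: this box is all of $D$.* Call $k$ *low* if $\inf J_k>\inf D_k$, and *high* if $\sup J_k<\sup D_k$. If $k$ is low, then
$$u(\inf J_k,x_{-k})\le c\qquad\text{for all }x_{-k}\in\prod_{j\ne k}J_j. \tag{A.11}$$
Otherwise some $z<\inf J_k$ in $D_k$ has $\sigma(z,x_{-k})=1$, which gives $e_{k,z}-e_{k,x_k^0}\in\mathcal C$. With (A.10), this puts $z$ in $J_k$, a contradiction. Symmetrically, if $k$ is high, then $u(\sup J_k,x_{-k})\ge c$ on the same set.

Suppose that $k$ is low. If no $j\ne k$ is high, we can take $x_{-k}\ge\overline x_{-k}$ in (A.11), contradicting (A.9). If some $j\ne k$ is high, continuity forces $u=c$ whenever $x_k=\inf J_k$, $x_j=\sup J_j$ and the other coordinates lie in their intervals. As $s\ge3$, this contradicts strict monotonicity in a third coordinate.

So no index is low, and by symmetry none is high. Hence $J_k=D_k$ for all $k$.

*Step 4: return to a finite grid.* The vectors $\pm e(\underline x)$ and $\pm(e_{k,\overline x_k}-e_{k,\underline x_k})$ now lie in $\mathcal C$. Their representations use finitely many points. Choose a grid $G\subset D$ containing these points, $\underline x$ and $\overline x$, with at least two values per coordinate. Define $\mathcal C_G$ and $\mathcal L_G$ as before, using only points of $G$.

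For any $k$th coordinate value $z$ of $G$, (A.9) gives $e(z,\overline x_{-k})\in\mathcal C_G$ and $e(z,\underline x_{-k})\in-\mathcal C_G$. Both vectors equal $e_{k,z}-e_{k,\underline x_k}$ modulo $\mathcal L_G$, so this difference lies in $\mathcal L_G$. It follows that $e(x)\in\mathcal L_G$ for all $x\in G$.

In particular, $-\sum_{x\in G}\sigma(x)e(x)\in\mathcal C_G$. This is a relation (A.8) with $T=G$ and all $\lambda(x)\ge1$. ∎

**Proof of Theorem 2.** Take $\mu$ and $c$ from Lemma 3, and let $\mu_k$ be the marginals of $\mu$. Form $s$ blocks of $m=\lfloor p/s\rfloor$ predictors, and make any remaining predictors constant. For a tuple $\mathbf j$ with one index from each block, let $X_{\mathbf j}\sim\mu$ be the active predictors. All others are independent of these and of each other, with law $\mu_k$ in block $k$. Call the resulting law $P_{\mathbf j}$.

Part (a) follows from Lemma 3, since the inactive predictors are independent of the nonconstant variable $u(X_{\mathbf j})$. Part (b) follows from full support on a fixed grid and strict monotonicity.

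For (c), let $P_0$ have the same marginals, with $Y$ and all predictors independent. The ratio $dP_{\mathbf j}/dP_0$ is a fixed bounded function $\Gamma(Y,X_{\mathbf j})$. For each value of $Y$, take its Hoeffding decomposition in the predictors:
$$\Gamma=\sum_{T\subset\{1,\dots,s\}}\Gamma_T(Y,X_{\mathbf j_T}).$$
Each pair $(X_k,Y)$ has the same law under $P_{\mathbf j}$ and $P_0$. Thus $\Gamma_\emptyset=1$ and $\Gamma_{\{k\}}=0$.

For fixed $T$, the $m^{|T|}$ functions $\Gamma_T(Y,X_{\mathbf j_T})$ are orthogonal in $L_2(P_0)$. For any query $\phi$, the Cauchy–Schwarz and Bessel inequalities give
$$m^{-s}\sum_{\mathbf j}(E_{\mathbf j}\phi-E_0\phi)^2\le2^s\sum_{|T|\ge2}m^{-|T|}E_0\Gamma_T^2\le C_u/p^2.$$

Answer each query by $E_0\phi$ whenever this is valid, and by $E_{\mathbf j}\phi$ otherwise. Fix the procedure's random seed and consider its run when all answers are $E_0\phi$. By Markov's inequality, this is the actual run for all but a fraction $C_uN/(\theta^2p^2)$ of the tuples. Its output meets at most a fraction $d/m$ of the tuples. Averaging over the seed and over $\mathbf j$ proves (c). ∎
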